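# Quadratic Regret at Every Horizon for Distributed Spectrum Access in Dense Ad-Hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dense device-to-device network, $N$ links must learn how to share $N$ time-frequency blocks without a controller. Boyarski, Wang and Leshem bounded the regret of this task by $O(N^3\ln N\ln T)$ for quantized service levels. We give a carrier-sensing protocol with regret $O(N^2\ln T)$ at every horizon $T$. The bound includes all signaling and has no additive term. A lower bound shows that it is optimal up to a constant, even for a central controller, once $T$ is of order $N^{1+c}$ for some $c>0$. The protocol runs an auction within a committee that shrinks as the allocation improves, while the other links transmit data. For unquantized service levels, a second protocol has the optimal worst-case regret $\tilde O(N^{3/2}\sqrt T)$, again with no additive term. If the optimum is unique with unknown gap $\delta$, its regret is also $\tilde O(\min\{N^{7/3}\delta^{-4/3},N^{5/2}\delta^{-1}\}\ln T)$.

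## I. Introduction

Device-to-device links that share an unlicensed band have no base station to measure their channels or assign their resources. Each link learns its Quality of Service (QoS) by transmitting. The links must then agree on an orthogonal allocation over the same medium that carries their data. Both activities cost throughput, and the regret measures their total cost.

In a dense network, the dependence of the regret on the number of links is decisive. A coordination cost of $N^3$, even if paid only once, exceeds $N^2\ln T$ until $T$ is exponential in $N$. Improving the asymptotic coefficient of $\ln T$ is therefore not enough. Learning and coordination must both be cheap from the first frame.

This paper removes the cubic cost. In the model of Boyarski, Wang and Leshem [1], we reduce their bound $O(N^3\ln N\ln T)$ to the optimal $O(N^2\ln T)$. We also obtain subcubic bounds without their quantization assumption.

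Section II discusses earlier work and Section III defines the model. Section IV describes the protocol and Section V proves the main theorem. Section VI treats unquantized QoS, and Section VII concludes.

## II. Related Works

We state all bounds for $N$ links and $N$ blocks. We write $\delta$ for the gap between the optimal value and the best suboptimal value. The notation $\tilde O$ hides powers of $\ln(N/\delta)$, or of $\ln T$ in gap-free bounds.

### A. Quasi-Centralized Algorithms

Several protocols signal the local estimates to a leader, or to all links, and then solve the assignment problem. For a unique optimum, they give regret $O(N^3\delta^{-2}\ln T)$ [2] and $O(N^4\delta^{-1}\ln T)$ [3].

The best distributed bound known to us is $\tilde O(N^3\delta^{-1}\ln T)$, attained by BEACON [4]. It includes a communication term $\tilde O(N^3\ln T)$. That paper also gives the gap-free rate $O(N^{3/2}\sqrt{T\ln T})$, which absorbs a cubic communication cost only when $T$ is roughly $N^3$ or more. The cubic lower bound cited in [4] was proved for disjoint paths [5], so it does not constrain assignments.

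A central controller can attain the leading term $O(N^2\delta^{-1}\ln^2N\ln T)$ when the rewards are independent [6], [7]. For Gaussian rewards it can attain the optimal asymptotic constant [8]. These results do not pay for coordination.

### B. Distributed Allocation Based on Random Access

Carrier-sensing auctions were developed for known channels in [9], combined with learning in [10], and extended to time-frequency blocks in [1]. The analysis in [1] allows order $N^3$ auction iterations per epoch. Avner and Mannor [11] let users outside a negotiation keep transmitting, but their target is a stable allocation, which need not be optimal.

Blikstad et al. [12] showed that cutting planes solve the assignment problem with $O(N\ln^2N)$ bits of communication. Our auction subroutine adapts their method. If every link listened to every bit, it would cost order $N^2\ln^2N$ in regret.

### C. Contribution and Novelty

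1. For quantized QoS, we determine the order of the minimax regret in $N$ and $T$ jointly (Theorem 1). The new device is a shrinking committee, which reduces the regret of exact coordination to $O(N^2\ln N)$.
2. For unquantized QoS with a unique optimum, we improve the bound of [4] by a factor of at least $\sqrt N$, up to logarithms (Theorem 2). The factor is $N^{2/3}$ for a fixed gap.
3. The second protocol attains the optimal gap-free rate, up to logarithms, including in the range $N\le T\le N^3$.

Unlike the protocol of [1], ours reveal quantized estimates to other links. They do so only through carrier sensing, and every bit is charged to the regret. Local computation is not charged.

## III. System Model

There are $N\ge2$ synchronized links. A frame has $K$ channels and $M$ time slots, which form $KM=N$ resource blocks, as in the analysis of [1]. We normalize the largest QoS to $1$.

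In frame $t$, link $n$ would obtain QoS $Q^t_{n,a}\in[0,1]$ on block $a$. The matrices $Q^t$ are i.i.d. over frames with unknown mean $q$. Entries within one frame may be arbitrarily dependent.

In each frame, a link transmits on one block, senses one block, or stays silent.

- A sole transmitter on a block receives an acknowledgment containing its QoS.
- Colliding transmitters obtain nothing and detect the collision.
- A sensing link learns whether anyone transmitted on the block.

A bit is sent by transmitting or staying silent on a block that the recipients sense. This takes a whole frame, in which neither the sender nor the recipients earn utility. The links know $N$ and share a numbering of the blocks. They have no identifiers, no shared randomness and no knowledge of $T$.

We identify an allocation $\mathbf a$ with its permutation matrix and write $a_n$ for the block of link $n$. Let $\mathbf a^*$ be an optimal allocation, and define
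$$W^*=\langle q,\mathbf a^*\rangle,\qquad g(y)=W^*-\langle q,y\rangle .$$
Let $y^t$ be the zero-one matrix of successful data transmissions in frame $t$. The *loss* of that frame is $g(y^t)\in[0,N]$, and the regret is
$$R(T)=\mathbb E\sum_{t=1}^T g(y^t).$$

**Assumption 1.** Every mean $q_{n,a}$ is a multiple of a known resolution $\Delta$, where $1/\Delta\ge2$ is an integer.

This is the quantization assumption of [1], which is applied there to the means in order to separate the values of allocations. It permits several optimal allocations. Section VI does not use it.

## IV. Protocol Structure

After an initialization, the network runs epochs $j=1,2,\ldots$. As in [1], each epoch has an exploration phase, a coordination phase and an exploitation phase. Put
$$H_j=N^{2^j},\qquad m_j=\lceil 8\Delta^{-2}\ln H_j\rceil .$$
The exploitation phase uses the coordinated allocation for $H_j$ frames.

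### A. Initialization and Exploration Phase

The links obtain identifiers by musical chairs [13], repeating the following two frames.

1. Seated links transmit on their own blocks. Each unseated link transmits on a uniformly random block, and takes that seat if it is acknowledged.
2. Unseated links transmit on block 1, and seated links sense it.

When the second frame is silent, all links stop and adopt their seat numbers as identifiers.

To explore, link $n$ transmits for $m_j$ frames on each of the blocks $n,n+1,\ldots,n+N-1$, taken modulo $N$. It rounds each sample mean to the nearest multiple $v_{n,a}$ of $\Delta$.

### B. Auction within a Committee

A *committee* is a set of links that jointly know all rows of $v$. A *bid* is a word $(1,n,a,v_{n,a})$ of length
$$b=1+2\lceil\log_2N\rceil+b',\qquad b'=\lceil\log_2(1+1/\Delta)\rceil .$$

Members contend on block 1, one digit per frame. Contenders whose current digit is 1 transmit, and all other members sense. A contender that senses a transmission withdraws. After $b$ frames, every member knows the lexicographically largest bid, or knows that there was none.

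For $z=(u,p)\in\mathbb R^{2N}$, write $|z|$ for the sum of its coordinates. One may regard $u_n$ as the profit of link $n$ and $p_a$ as the price of block $a$.

**Algorithm 1: Auction$(\varepsilon)$.** Every member sets $P=[0,2]^{2N}$. The committee performs $I(\varepsilon)=\lceil5N\ln(4/\varepsilon)\rceil$ iterations of the following steps. It idles through any iteration in which $P$ has zero volume.

1. Every member computes the centroid $\bar z=(\bar u,\bar p)$ of $P$.
2. Each member that knows an entry with $v_{n,a}>\bar u_n+\bar p_a$ bids one such entry.
3. If a bid wins, every member adds its constraint $u_n+p_a\ge v_{n,a}$ to $P$. Otherwise every member adds the constraint $|z|\le|\bar z|$.

Let $v'$ contain the entries of the winning bids and zeros elsewhere. The output is the lexicographically first allocation that maximizes $\langle v',\mathbf a\rangle$.

### C. Coordination with a Shrinking Committee

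Coordination has stages $s=0,\ldots,S$, where $S=\lceil\log_2\log_2N\rceil$. Note that $\log_2N\le2^S\le N$. The committee of stage $s$ is
$$\mathcal C_s=\{n\le N:\ n\equiv1\pmod{2^s}\}.$$

At the start of stage $s$, member $n$ knows rows $n,\ldots,\min\{n+2^s-1,N\}$ of $v$. The members also know an allocation $\mathbf a^s$, and every link knows its own block in it. The allocation $\mathbf a^0$ is the identity.

**Algorithm 2: Stage $s$.**

1. The committee runs Auction$(\varepsilon_s)$ to obtain $\mathbf a^{s+1}$. Here $\varepsilon_s=2^{-s-1}$ for $s<S$, and $\varepsilon_S=\Delta/(2N)$.
2. Link 1 sends $a_n^{s+1}$ to each link $n$ in turn on block 1. This step is allotted $Nb$ frames.
3. If $s<S$, then for every $n\in\mathcal C_{s+1}$ with $n+2^s\le N$, link $n+2^s$ sends its rows to link $n$ on block $a_n^s$. These transfers run in parallel for $2^sNb'$ frames.

Throughout the stage, each link outside $\mathcal C_s$ transmits data on its block in $\mathbf a^s$, unless that block is block 1 or the link is being notified in step 2. Hence data and signals never collide. The exploitation phase uses $\mathbf a^{S+1}$.

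## V. Regret Analysis

All constants below are absolute unless stated otherwise.

**Theorem 1 (Main Theorem).** *Let $N,T\ge2$.*

*(a) Under Assumption 1, the protocol of Section IV satisfies*
$$R(T)\le C\,N^2\Delta^{-2}\ln T .$$

*(b) Let $1/\Delta\ge3$ be an integer. For every policy, including a centralized one, some instance satisfying Assumption 1 has*
$$R(T)\ge\frac{N^2}{1408\,\Delta}\,\ln\frac{\Delta^2T}{N}.$$

The bound of [1] treats $\Delta$ as a constant, and its exploration phase has the same factor $\Delta^{-2}$. For fixed $\Delta\le1/3$ and $c>0$, Theorem 1 shows that the minimax regret is $\Theta(N^2\ln T)$, uniformly over $N$ and $T\ge\Delta^{-2}N^{1+c}$.

Two facts drive the upper bound. Rounding recovers the means exactly, so estimation errors do not add up across links. The loss per frame of coordination halves at each stage, while the length of the auction grows only linearly before the last stage.

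### A. Regret of the Initialization and the Exploration Phase

**Lemma 1.** *The initialization has expected length at most $2eN(1+\ln N)$, and hence expected loss $O(N^2\ln N)$.*

*Proof.* Suppose that $i$ links are unseated, so that $i$ blocks are free. A given unseated link succeeds with probability $(i/N)(1-1/N)^{i-1}\ge i/(eN)$. The expected number of two-frame repetitions is therefore at most $\sum_{i=1}^NeN/i$. ∎

**Lemma 2.** *Exploration in epoch $j$ loses at most $N^2m_j$, and $\Pr(v\ne q)\le2H_j^{-3}$.*

*Proof.* The phase has $Nm_j$ frames and no collisions. An entry is rounded correctly if its sample mean has error less than $\Delta/2$. Hoeffding's inequality and a union bound give
$$\Pr(v\neq q)\le2N^2e^{-m_j\Delta^2/2}\le2N^2H_j^{-4}\le2H_j^{-3}.\qquad ∎$$

### B. Regret of the Coordination Phase

The next lemma follows the argument of [12]. It uses Grünbaum's theorem [14]: a half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

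**Lemma 3.** *Let $0<\varepsilon\le1$ and $V^*=\max_{\mathbf a}\langle v,\mathbf a\rangle$. The output of Auction$(\varepsilon)$ satisfies $\langle v,\mathbf a\rangle\ge V^*-\varepsilon N$.*

*Proof.* Let $V'$ be the optimal value for $v'$. Since $v\ge v'$, it suffices to rule out $V'<V^*-\varepsilon N$. Suppose that this inequality holds.

By duality for maximum-weight bipartite matching, some $z'=(u',p')\ge0$ has $|z'|\le V'$ and $u'_n+p'_a\ge v'_{n,a}$ for all $n,a$. Truncating its coordinates at 1 preserves both properties.

The cube $z'+[0,\varepsilon/2]^{2N}$ lies in the initial $P$ and satisfies the constraint of every winning bid. Each of its points has $|z|\le V'+\varepsilon N<V^*$. When nobody bids, the centroid is dual feasible for $v$, so $|\bar z|\ge V^*$. Thus the cube remains in $P$ throughout.

Since $1-1/e<e^{-0.45}$, Grünbaum's theorem gives
$$(\varepsilon/2)^{2N}\le2^{2N}e^{-0.45\,I(\varepsilon)}.$$
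This contradicts $I(\varepsilon)\ge5N\ln(4/\varepsilon)$. ∎

**Lemma 4.** *Coordination has a fixed length $L=O(N\ln^2(N/\Delta))$. If $v=q$, it returns an optimal allocation and loses $O(N^2\ln N\,\ln^2(1/\Delta))$.*

*Proof.* We have $I(\varepsilon_s)\le4N(s+3)$ for $s<S$, and $I(\varepsilon_S)=O(Nb)$. Stage $s$ lasts at most
$$(I(\varepsilon_s)+N)\,b+2^sNb'$$
frames. Since $S^2$ and $2^S$ are both $O(\ln N)$, the total is $O(Nb^2)$.

Now let $v=q$. Then $g(\mathbf a^s)\le N2^{-s}$ for every $s\le S$. This is trivial for $s=0$ and follows from Lemma 3 otherwise. Lemma 3 also gives $g(\mathbf a^{S+1})\le\Delta/2$. This gap is a multiple of $\Delta$, so it is zero.

In any frame of stage $s$, at most $|\mathcal C_s|+2\le N2^{-s}+3$ links fail to send data according to $\mathbf a^s$. The loss of the frame is therefore at most
$$2N2^{-s}+3\le5N2^{-s}.$$
Multiplying by the stage lengths bounds the total loss by
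$$O\Big(N^2b\sum_{s<S}\frac{s+4}{2^s}+\frac{N^2b^2}{2^S}+SN^2b'\Big).$$
The claim follows from $2^S\ge\log_2N$ and $b=O(\ln N\,\ln(1/\Delta))$. ∎

### C. Proof of the Main Theorem

If $T<N$, then $R(T)\le N^2$ and (a) holds. Let $T\ge N$ and put $H_0=N$. Epoch $j$ can start within $T$ frames only if $H_{j-1}\le T$. Since $\ln H_j=2\ln H_{j-1}$,
$$\sum_{j\ge1:\,H_{j-1}\le T}\ln H_j\le4\ln T.\tag{1}$$

When $v=q$, exploitation loses nothing. By Lemmas 2 and 4, the expected loss of epoch $j$ is at most
$$N^2m_j+O\big(N^2\ln N\,\ln^2(1/\Delta)\big)+2H_j^{-3}N(L+H_j)=O(N^2\Delta^{-2}\ln H_j).$$
Summing by (1) and adding Lemma 1 proves (a). Part (b) is proved in Appendix A. ∎

## VI. Design of a Protocol for Unquantized QoS

Under fading, the mean QoS need not lie on a grid. Small errors can then add up along a long chain of reassignments, and the links need a coordinated, nonuniform sampling plan. Distributing that plan becomes a cost of its own.

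**Theorem 2.** *There are constants $C,c$ and a protocol that knows only $N$ such that the following hold for all $N,T\ge2$.*

*(a) On every instance, $R(T)\le C\,N^{3/2}\sqrt T\,\ln^cT$.*

*(b) If $0<\delta\le1$ and $g(\mathbf a)\ge\delta$ for every allocation $\mathbf a\ne\mathbf a^*$, then*
$$R(T)\le C\,\min\Big\{\frac{N^{7/3}}{\delta^{4/3}},\ \frac{N^{5/2}}{\delta}\Big\}\,\ln^c\!\Big(\frac N\delta\Big)\,\ln T .$$

Part (a) is optimal up to logarithms. For $T\ge27N$, Theorem 1(b) with $1/\Delta=\lfloor\sqrt{T/(3N)}\rfloor$ gives the lower bound $\Omega(N^{3/2}\sqrt T)$.

The square-root bonus and the self-bounding step below are in the style of [15]. The induction over rounds is in the style of [16], and the stopping test is that of [17]. The subcubic exponents come from the two-part sampling schedule and from Lemma 7.

### A. Protocol

After the initialization of Section IV-A, epoch $j$ starts from scratch and is cut off after exactly $H_j$ frames. A *unit* consists of $\tau=\lceil640\ln H_j\rceil$ frames. We write $e=(n,a)$ for a link-block pair and define
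$$\ell_k=2^{k+\lceil\log_2N\rceil},\qquad\beta(m)=2^{-\lfloor\log_4m\rfloor}.$$
The function $\beta$ is nonincreasing, and $m^{-1/2}\le\beta(m)<2m^{-1/2}$.

The epoch begins with a cyclic sweep that samples every pair for one unit. Rounding the sample means to the nearest multiples of $1/16$ gives $\hat q^0$. Let $\mathbf a^0$ be the identity and let $r^{-1}$ be the all-ones matrix.

**Algorithm 3: Round $k=0,1,\ldots$**

1. *Plan.* Among nonnegative integer matrices whose row and column sums all equal $\ell_k$, find $x^k$ maximizing
$$F(x)=\sum_e\Big(\hat q^k_ex_e+\sum_{m=1}^{x_e}\beta(m)\Big).$$
Set $r^k_e=\beta(x^k_e+1)$.
2. *Sample.* Use each pair $e$ for $x^k_e+1$ designated units. Round its sample mean to the nearest multiple $\hat q_e^{k+1}$ of $1/(16\ell_k)$.
3. *Test.* Find an allocation $\mathbf a^{k+1}$ that is optimal for $\hat q^{k+1}$. Let $w_e=\hat q^{k+1}_e-r^k_e/8$ on $\mathbf a^{k+1}$, and $w_e=\hat q^{k+1}_e+r^k_e/8$ elsewhere. If $\mathbf a^{k+1}$ is also optimal for $w$, use it for the rest of the epoch.

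To describe step 2, write $x=x^k$ and $\ell=\ell_k$. Choose a power of two $\lambda\in[1,\ell/N]$ that minimizes
$$\Psi(\lambda)=\sum_e\min\{x_e,\lambda\}+\frac{N\ell}{\lambda},$$
and call the minimum $\Psi_k$. Write $x_e+1=\lambda h_e+\rho_e$ with $h_e=\lfloor x_e/\lambda\rfloor$. Then $1\le\rho_e\le\min\{x_e+1,\lambda\}$. Sampling has two parts.

- **Scheduled part.** The bipartite multigraph with $h_e$ copies of each pair $e$ has degrees at most $\ell/\lambda$. Properly color its edges with $\ell/\lambda$ colors, and use each color class for $\lambda$ units. A link with no edge in the current class stays silent.
- **Cyclic part.** For each shift $i=0,\ldots,N-1$, allot $\lambda$ units. Link $n$ visits block $n+i$ during the first $\rho_{n,n+i}$ of them. At other times it transmits on $a^k_n$, unless that block is being visited.

Neither part has collisions. For the cyclic part, link $n$ needs only row $n$ and column $a^k_n$ of $\rho$.

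**Lemma 5.** *The links can perform the computations of round $k$, and learn their schedules and the outcome of the test, in $O(\tau\Psi_kN^{-1}\ln^{c}\ell_k)$ frames. Each of the three optimizations returns a feasible solution, which is optimal with probability at least $1-2^{-\tau}$.*

*Proof.* See Appendix B. ∎

### B. Regret Analysis

For the analysis, let a round that is cut off run to completion. This only adds loss. Call an epoch *good* if all its optimizations succeed and all its estimates satisfy
$$|\hat q^{k+1}_e-q_e|\le r^k_e/8\qquad(k\ge-1).\tag{2}$$
Define
$$\bar x^k=\frac{x^k}{\ell_k},\qquad\Gamma_k=\frac1{\ell_k}\sum_e\sqrt{x_e^k},\qquad B_{-1}=N,\qquad B_k=\frac{B_{k-1}}4+2\Gamma_k .$$

**Lemma 6.** *In a good epoch, $g(\bar x^k)\le2B_k$ and $g(\mathbf a^{k+1})\le B_k/3$ for every round $k$, and only optimal allocations pass the test. Under the hypothesis of Theorem 2(b), the test is passed whenever $B_k\le\delta$.*

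*Proof.* See Appendix C. ∎

**Lemma 7.** *Under the hypothesis of Theorem 2(b), put $\Lambda=2N^2\delta^{-1}\ln N$. Every doubly stochastic matrix $y$ satisfies*
$$\sum_e\sqrt{y_e}\le N+\sqrt{\Lambda\,g(y)}.$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* For $T<N$, both claims follow from $R(T)\le NT$. Let $T\ge N$. Lemma 1 covers the initialization. By (1), the values of $\tau$ over the relevant epochs sum to $O(\ln T)$.

*Epochs that are not good.* Rounding contributes at most $r_e^k/16$ to the error in (2). Given the past, Hoeffding's inequality bounds the probability of a sampling error above $r_e^k/16$ by $2e^{-\tau/128}\le2H_j^{-5}$. Fewer than $H_j$ rounds start, so the epoch fails to be good with probability at most $(2N^2+3)H_j^{-4}$. Its actual loss is at most $NH_j$. Since $H_j\ge N^2$, this event contributes at most 1 to the regret.

*Loss of a round in a good epoch.* The initial sweep loses at most $\tau N^2$. In round $k$, the scheduled part loses at most
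$$\tau\Big(\ell_kg(\bar x^k)+\sum_e\rho_e\Big).$$
A visit interrupts at most two links of $\mathbf a^k$, so the cyclic part loses at most
$$\tau\Big(N\lambda\,g(\mathbf a^k)+2\sum_e\rho_e\Big).$$
We have $N\lambda\le\ell_k$ and $g(\mathbf a^k)\le B_{k-1}\le4B_k$. Also $\sum_e\rho_e\le\Psi_k$, because $N^2\le N\ell_k/\lambda$. Adding the signaling from Lemma 5, round $k$ loses
$$O\big(\tau\,(\ell_kB_k+\Psi_k)\ln^c\ell_k\big).\tag{3}$$

*Part (a).* Cauchy–Schwarz gives $\Gamma_k\le N^{3/2}\ell_k^{-1/2}$. Since $\ell_{-1}<N$ and $\sqrt2+2\le4$, induction gives $B_k\le4N^{3/2}\ell_k^{-1/2}$. Evaluating $\Psi$ at the largest power of two not exceeding $\sqrt{\ell_k/N}$ gives $\Psi_k\le3N^{3/2}\sqrt{\ell_k}$. Hence
$$\ell_kB_k+\Psi_k\le7N^{3/2}\sqrt{\ell_k}.\tag{4}$$
Every round that starts within $T$ frames has $\ell_k\le2T$. Summing (3) over rounds and then over epochs proves (a), after enlarging $c$.

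*Part (b).* Put $A_k=N\ell_k^{-1/2}+\Lambda/\ell_k$. Lemmas 6 and 7 give
$$2\Gamma_k\le\frac{2N}{\sqrt{\ell_k}}+2\sqrt{\frac{2\Lambda B_k}{\ell_k}}\le\frac{B_k}4+8A_k .$$
Thus $3B_k\le B_{k-1}+32A_k$. Since $B_{-1}\le32A_{-1}$ and $A_{k-1}\le2A_k$, induction gives $B_k\le32A_k$.

By Lemma 6, the test is passed once $\ell_k\ge\max\{64^2N^2/\delta^2,\ 64\Lambda/\delta\}$. A good epoch therefore has $O(\ln(N/\delta))$ rounds, and each of them satisfies
$$\ell_k=O(N^2\delta^{-2}\ln N),\qquad\ell_kB_k=O(N^2\delta^{-1}\ln N).\tag{5}$$
Substituting into (4) gives $\ell_kB_k+\Psi_k=O(N^{5/2}\delta^{-1}\ln N)$.

For the other bound, note that
$$\sum_e\min\{x_e^k,\lambda\}\le\sqrt\lambda\,\ell_k\Gamma_k\le\sqrt\lambda\,\ell_kB_k.$$
Evaluate $\Psi$ at the largest power of two not exceeding $\min\{\ell_k/N,(N/\delta)^{2/3}\}$. By (5),
$$\Psi_k\le\Big(\frac N\delta\Big)^{1/3}\ell_kB_k+2N^2+2N\ell_k\Big(\frac\delta N\Big)^{2/3}=O(N^{7/3}\delta^{-4/3}\ln N).$$
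The term $\ell_kB_k$ obeys the same bound. Summing (3) over rounds and epochs proves (b). ∎

## VII. Conclusion

For a fixed set of service levels, distributed spectrum access costs only a constant factor more than centralized learning once the horizon is of order $N^{1+c}$. The minimax regret is then $\Theta(N^2\ln T)$. Without quantization, the optimal gap-free rate is attainable up to logarithms, and a unique optimum allows logarithmic regret that is subcubic in $N$.

Two gaps remain. The bounds of Theorem 1 differ by a factor $1/\Delta$, and we do not know whether the exponent $7/3$ in Theorem 2 can be reduced to $2$.

## Appendix A: Proof of Theorem 1(b)

We may assume $\Delta^2T>N$. Put $\theta=\Delta(\lfloor1/(2\Delta)\rfloor-1)\ge0$, so that $\theta+2\Delta\in(1/2,3/4]$. The Bernoulli divergence then satisfies
$$\mathrm{kl}(\theta,\theta+2\Delta)\le\frac{4\Delta^2}{3/16}\le22\Delta^2.$$

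Let $N_1=\lceil N/4\rceil$ and $N_2=N-N_1\ge N/2$. Call the last $N_2$ blocks the *pool*. Independently for each $n\le N_1$, set $\sigma_n=0$ with probability $1/2$, and otherwise draw $\sigma_n$ uniformly from the pool.

For $n\le N_1$, let $q_{n,n}=\theta+\Delta$, and let $q_{n,\sigma_n}=\theta+2\Delta$ if $\sigma_n\neq0$. All other means equal $\theta$. All QoS values are independent Bernoulli variables.

Let $d$ be the number of distinct nonzero values among the $\sigma_n$. Give each such block to one link that drew it, and give every other link $n\le N_1$ block $n$. This shows that $W^*\ge N\theta+\Delta(N_1+d)$.

In a given frame, suppose that $N'$ links $n\le N_1$ send data successfully on block $n$ or $\sigma_n$, and that $d'$ of them use $\sigma_n$. The loss is at least $\Delta(N_1-N')+\Delta(d-d')$. It therefore covers a charge of $\Delta$ to each link $n\le N_1$ in either of the following cases.

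- $\sigma_n=0$, and link $n$ transmits on a pool block.
- $\sigma_n\neq0$ was drawn by no other link, and link $n$ is not the sole transmitter on it.

Fix $n\le N_1$ and condition on the other draws. Let $U$ be the set of pool blocks that no other link drew. Then $|U|\ge N_2-(N_1-1)\ge N_2/2$.

Let $P_a$ be the law of the history when $\sigma_n=a$. For $a\in U$, let $T_a$ count the frames in which link $n$ is the sole transmitter on $a$, and put $\nu=\sum_{a\in U}\mathbb E_0T_a$. The expected total charge $\chi$ of link $n$ satisfies
$$\begin{aligned}\chi&\ge\frac{\Delta\nu}2+\frac{\Delta T}{4N_2}\sum_{a\in U}P_a(T_a<T/2)\\&\ge\frac{\Delta T}{4N_2}\sum_{a\in U}\big[P_0(T_a\ge T/2)+P_a(T_a<T/2)\big].\end{aligned}$$

The chain rule gives $\mathrm{KL}(P_0,P_a)\le22\Delta^2\,\mathbb E_0T_a$. The Bretagnolle–Huber inequality [18, Thm. 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Together with Jensen's inequality and $\nu\le2\chi/\Delta$, these give
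$$\chi\ge\frac{\Delta T}{16}e^{-44\Delta^2\nu/N_2}\ge\frac{\Delta T}{16}e^{-88\Delta\chi/N_2}.$$

For $z=88\Delta\chi/N_2$, we obtain $e^{2z}\ge ze^z\ge\Delta^2T/N$. Hence
$$\chi\ge\frac{N_2}{176\Delta}\ln\frac{\Delta^2T}N.$$
Summing over the $N_1\ge N/4$ links bounds the average regret of the random instance as claimed. Some instance attains at least this average. ∎

## Appendix B: Proof of Lemma 5

We use three published results about the parallel random-access machine (PRAM).

- **Minimum-cost flow** [19, Thm. 1.2]. Consider a directed graph with $V$ vertices, $E$ arcs, and integer capacities and costs of absolute value at most $U$. An exact integral minimum-cost maximum flow can be computed with high probability in work $(E+V^{3/2})\,\mathrm{polylog}(VU)$ and depth $\sqrt V\,\mathrm{polylog}(VU)$.
- **Edge coloring** [20]. A bipartite multigraph with $E$ edges and degrees at most $D$, a power of two, can be properly edge-colored with $D$ colors in work $E\,\mathrm{polylog}(ED)$ and depth $\mathrm{polylog}(ED)$.
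- **Simulation** [21]. One step of an $N$-processor PRAM with $m\ge N$ memory cells can be simulated deterministically in $O(\log N\log m)$ steps on a suitable $N$-node network of bounded degree.

Write $\ell=\ell_k\ge N$. The links act as the nodes of the simulating network. Partition its arcs into a constant number of classes, each consisting of disjoint arcs. When a class is served, each sender signals on the block numbered by its recipient.

One network step on words of $\mathrm{polylog}\,\ell$ bits thus takes $\mathrm{polylog}\,\ell$ frames. By Brent's scheduling principle, a computation with work $X$ and depth $Y$, both polynomial in $\ell$, takes $(X/N+Y)\,\mathrm{polylog}\,\ell$ frames.

Planning is a minimum-cost flow problem on the following graph.

- The source is joined to every link, and every block to the sink, with capacity $\ell$ and cost zero.
- For $0\le i\le\lfloor\log_4\ell\rfloor$, a vertex $(a,i)$ is joined to block $a$ with capacity $\ell$ and cost zero.
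- Link $n$ is joined to $(a,i)$ with capacity $3\cdot4^i$ and integer cost $-16\ell(\hat q^k_{n,a}+2^{-i})$.

Exactly $3\cdot4^i$ integers $m$ have $\beta(m)=2^{-i}$. For each pair, an optimal flow fills these arcs in order of increasing $i$, so it maximizes $F$. The graph has $O(N\ln\ell)$ vertices and $O(N^2\ln\ell)$ arcs. The two assignment problems in the test are smaller flow problems, whose costs are integers after scaling by $16\ell$.

Each flow computation succeeds with probability at least $1/2$ within a fixed limit of $N\,\mathrm{polylog}\,\ell$ frames. Run it $\tau$ times and keep the best feasible output. If there is none, use the appropriate multiple of the identity matrix.

Choosing $\lambda$ takes work $N^2\,\mathrm{polylog}\,\ell$ and polylogarithmic depth. The multigraph to be colored has at most $N\ell/\lambda$ edges. Each link writes $O(N)$ words and reads $O(N+\ell/\lambda)$ words. The total time is therefore
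$$(\tau N+\ell/\lambda)\,\mathrm{polylog}\,\ell ,$$
and $N\le\ell/\lambda\le\Psi_k/N$. All durations can be fixed from $N,\ell,\tau$ and the announced $\lambda$, so the links remain synchronized. ∎

## Appendix C: Proof of Lemma 6

We prove by induction that every doubly stochastic $y$ satisfies
$$\langle r^k,y\rangle\le2g(y)+B_k.\tag{6}$$
For $k=-1$, the left side equals $N=B_{-1}$.

Let $k\ge0$, and write $x=x^k$ and $\ell=\ell_k$. Extend each summand of $F$ to real arguments by linear interpolation. The flow problem of Appendix B is integral, so $x$ also maximizes this extension.

For an allocation $\mathbf a$, the derivative of $F$ at $x$ in the direction $\ell\mathbf a-x$ is therefore nonpositive:
$$\langle\hat q^k,\ell\mathbf a-x\rangle+\sum_{e\in\mathbf a}(\ell-x_e)r^k_e-\sum_{e\notin\mathbf a,\ x_e>0}x_e\beta(x_e)\le0 .$$
Both $x_er_e^k$ and $x_e\beta(x_e)$ are at most $2\sqrt{x_e}$. Divide by $\ell$ and write $y$ as an average of allocations, by Birkhoff's theorem. Using (2), we obtain
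$$\begin{aligned}\langle r^k,y\rangle&\le\langle\hat q^k,\bar x^k-y\rangle+2\Gamma_k\\&\le g(y)-g(\bar x^k)+\tfrac18\langle r^{k-1},y+\bar x^k\rangle+2\Gamma_k .\end{aligned}$$
The induction hypothesis, applied to $y$ and to $\bar x^k$, now gives
$$\langle r^k,y\rangle+\tfrac34g(\bar x^k)\le\tfrac54g(y)+B_k .$$
This proves (6). Taking $y=\mathbf a^*$ gives $g(\bar x^k)\le2B_k$.

Let $\mathbf a=\mathbf a^{k+1}$. It is optimal for $\hat q^{k+1}$, so (2) and (6) give
$$g(\mathbf a)\le\tfrac18\langle r^k,\mathbf a+\mathbf a^*\rangle\le\tfrac14g(\mathbf a)+\tfrac14B_k .$$
Hence $g(\mathbf a)\le B_k/3$.

By (2), $w\le q$ on $\mathbf a$ and $w\ge q$ elsewhere. Thus $\langle q,\mathbf a-\mathbf a'\rangle\ge\langle w,\mathbf a-\mathbf a'\rangle$ for every allocation $\mathbf a'$. An allocation that passes the test is therefore optimal.

Finally, assume the hypothesis of Theorem 2(b) and $B_k\le\delta$. Then $g(\mathbf a)<\delta$, so $\mathbf a=\mathbf a^*$. Since $|w_e-q_e|\le r_e^k/4$, every $\mathbf a'\ne\mathbf a^*$ satisfies
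$$\langle w,\mathbf a^*-\mathbf a'\rangle\ge g(\mathbf a')-\tfrac14\langle r^k,\mathbf a^*+\mathbf a'\rangle\ge\tfrac12\big(g(\mathbf a')-B_k\big)\ge0 .$$
So the test is passed. ∎

## Appendix D: Proof of Lemma 7

We average the classical shortest-path dual prices over all roots. Relabel the blocks so that $\mathbf a^*$ is the identity, and give the arc $n\to a$ the length $c_{n,a}=q_{n,n}-q_{n,a}$.

The length of a simple cycle on at least two vertices is the loss of the allocation that rotates the links along it. It is therefore at least $\delta$. Hence shortest-path distances $D$ are well defined, and $D(a,a')+D(a',a)\ge\delta$ for $a\ne a'$. Put
$$t_{n,a}(z)=c_{n,a}+D(a,z)-D(n,z)\ge0,\qquad s_{n,a}=\frac1N\sum_zt_{n,a}(z).$$
Then $s_{n,n}=0$. For doubly stochastic $y$, the distance terms cancel, so $\langle s,y\rangle=\langle c,y\rangle=g(y)$.

For any link $n$ and any blocks $a\ne a'$,
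$$\begin{aligned}t_{n,a}(a')+t_{n,a'}(a)={}&[c_{n,a}-D(n,a)]+[c_{n,a'}-D(n,a')]\\&+D(a,a')+D(a',a)\ \ge\ \delta .\end{aligned}$$

Let $J$ consist of block $n$ and the $i$ other blocks with the smallest values of $s_{n,a}$. Summing over unordered pairs in $J$ gives
$$N\sum_{a\in J}s_{n,a}\ge\binom{i+1}2\delta.$$
The $i$-th smallest off-diagonal entry of row $n$ is therefore at least $(i+1)\delta/(2N)$. It follows that
$$\sum_{n\ne a}\frac1{s_{n,a}}\le\frac{2N^2}\delta\sum_{i=1}^{N-1}\frac1{i+1}\le\Lambda .$$
Cauchy–Schwarz now gives $\sum_{n\neq a}\sqrt{y_{n,a}}\le\sqrt{\Lambda\,g(y)}$. The diagonal contributes at most $N$. ∎
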